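\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newtcolorbox{panel}[1]{colback=white,colframe=black,colbacktitle=white,
coltitle=black,fonttitle=\bfseries,boxrule=0.5pt,title={#1}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\VC}{\mathtt{VC}}
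\newcommand{\Nat}{\mathtt{Nat}}
\newcommand{\DS}{\mathtt{DS}}
\newcommand{\Gr}{\mathtt{Graph}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\fr}{\operatorname{frac}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Large-Margin Classifiers Do Not Fit in a VC Class:\\
Tight Bounds for Binary and Multiclass Disambiguation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear classifiers with margin $\gamma$ in $\R^n$ can be learned from a number of examples that does not depend on $n$. They form a \emph{partial} concept class, since points inside the margin have no label. Alon, Hanneke, Holzman and Moran (2021) asked whether the missing labels can be filled in so that the resulting total class has VC dimension bounded in terms of $\gamma$ alone. We show that they cannot, and we determine the best possible VC dimension. For $0<\gamma\le 1-n^{-1/3}$ it is
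\[
\Theta\!\left(\min\left\{n,\ \frac{n\log(1/\gamma)}{\log n}\right\}\right).
\]
For every fixed margin the answer is therefore $\Theta(n/\log n)$: one can improve on the class of all halfspaces by a logarithmic factor, and by no more. We also solve the multiclass version, in which new labels may be used inside the margin. With $K$ labels in total and $n^{-1/2}\le\gamma\le1/2$, the best Natarajan dimension and the best DS dimension are both
\[
\Theta\!\left(\frac1{\gamma^2}+\frac{n\log(1/\gamma)}{\log(nK)}\right).
\]
The lower bounds come from a sequential coupling. Given a class with few label patterns, it produces a test point that is strongly aligned with the weight vector and yet receives, on average, almost the same label as an independent point. The binary upper bound comes from a random periodic perturbation of the decision threshold.
\end{abstract}

\section{Introduction}

Classical PAC theory expresses prior knowledge as a class of total functions. Many useful assumptions have a different form: they promise that the data avoids a region that depends on the target. Margin is the standard example. If points of the unit ball are separated by a hyperplane with margin $\gamma$, then the Perceptron algorithm makes at most $1/\gamma^2$ mistakes in any dimension \cite{Nov62}. The VC dimension of halfspaces, in contrast, grows linearly with the dimension.

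\emph{Partial concept classes}, whose members may be undefined at some points, were introduced to model such promises \cite{Lon01,AHHM21}. They have since become a tool in multiclass learning. Cohen, Erez, Hanneke, Koren, Mansour, Moran and Zhang \cite{CEH25} showed that agnostic multiclass sample complexity depends on both the Natarajan dimension \cite{Nat89} and the DS dimension \cite{DS14,BCD22}. Their learner shortens the list of candidate labels and then treats each hypothesis as undefined wherever it leaves the list. The resulting class is partial, so the classical analysis by uniform convergence does not apply to it.

One could hope to restore that analysis by filling in the undefined values. A total class obtained in this way is called a \emph{disambiguation}. Alon, Hanneke, Holzman and Moran \cite{AHHM21} proved that this hope fails in general. Using results on the Alon--Saks--Seymour problem \cite{BBG21}, they built a partial class of VC dimension one whose disambiguations all have infinite VC dimension. That class is designed for the purpose. For the example that motivated their theory they left the question open:
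\begin{center}
\emph{Can large-margin linear classifiers be extended to a total class\\
whose VC dimension depends only on the margin?}
\end{center}
A positive answer would make the dimension-free learnability of margin classifiers a special case of the VC theorem \cite{VC71}.

The difficulty is that the labels inside the margin are arbitrary and need not have any geometric meaning. Earlier work ruled out more restricted extensions by topological methods. Hatami, Hosseini and Meng \cite{HHM23} showed that no extension has bounded sign rank. Blondal, Hatami, Hatami, Lalov and Tretiak \cite{BHH25} showed that no extension has bounded Littlestone dimension. Neither result bounds the VC dimension from below, as both parameters can be arbitrarily large for classes of small VC dimension. Chornomaz, Moran and Waknine \cite{CMW25} related the question to their notion of spherical dimension. We are not aware of an earlier lower bound on the VC dimension that grows with the ambient dimension at a fixed margin.

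\paragraph{Main Result.}
We answer the question in the negative, with matching upper and lower bounds. Let $\cM_{n,\gamma}$ denote the partial class of homogeneous linear classifiers with margin $\gamma$ on the unit ball of $\R^n$.

\begin{theorem}[Main]\label{thm:informal}
For $0<\gamma\le1-n^{-1/3}$, the smallest VC dimension of a binary disambiguation of $\cM_{n,\gamma}$ is
\[
\Theta\!\left(\min\left\{n,\ \frac{n\log(1/\gamma)}{\log n}\right\}\right).
\]
For $n^{-1/2}\le\gamma\le1/2$, the smallest Natarajan dimension and the smallest DS dimension of a disambiguation with at most $K$ labels are both
\[
\Theta\!\left(\frac1{\gamma^2}+\frac{n\log(1/\gamma)}{\log(nK)}\right).
\]
All implied constants are absolute. Theorem~\ref{thm:main} gives the formal statement.
\end{theorem}

Consequently, in infinite-dimensional Hilbert space and for any margin $\gamma<1$, margin classifiers are contained in no PAC learnable total class with finitely many labels. This holds even for $\gamma=0.99$, when each classifier is specified only on two small antipodal caps. The logarithm in the first bound is part of the true answer: at every fixed margin there is a disambiguation of VC dimension $o(n)$. Our construction of it is probabilistic and its constants are large, so this saving is an asymptotic one.

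\subsection{Technical Overview}

On any fixed set of $m$ points, the Perceptron algorithm supplies a disambiguation with only $m^{O(1/\gamma^2)}$ label patterns. A lower bound must therefore choose its points after seeing the disambiguation. We show that every binary disambiguation has more than $\gamma^{-n/20}$ patterns on \emph{some} $n^5$ points. Sauer's lemma and its multiclass version then give the dependence on $n$ in all of our lower bounds.

Suppose instead that every $n^5$ points carry at most $e^I$ patterns, where $I$ is small. Let $u$ be a Gaussian weight vector and let $f_u$ be the total classifier assigned to it. We construct a test point $a$ as a function of $u$. The argument has three parts.

\begin{panel}{Subproblem 1: Constructing a test point}
Generate the coordinates of $a$ one at a time, asking for labels of $f_u$ before each coordinate. Each new coordinate must be independent of all labels seen so far, and the labels must have total entropy at most $I$ given $a$.
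\end{panel}

\begin{panel}{Subproblem 2: Hiding the correlation from the classifier}
Show that $\E f_u(a)\approx\E f_u(b)$, where $b$ has the same law as $a$ and is independent of $u$.
\end{panel}

\begin{panel}{Subproblem 3: Obtaining a large margin}
Show that the cosine of the angle between $a$ and $u$ is usually at least about $e^{-O(I/n)}$.
\end{panel}

\paragraph{Combining the three parts.}
By symmetry we may assume $\E f_u(b)\le0$. If $I$ is much smaller than $n\log(1/\gamma)$, then $a$ usually lies beyond the margin on the positive side. So $\E f_u(a)$ is at least a positive constant, which contradicts the second part.

\paragraph{The coupling.}
In round $k$ we ask for labels until the label of each fixed point is predictable with high probability. We then let $a_k$ record the quantile of $u_k$ in its \emph{conditional} distribution given everything seen. Thus $a_k$ is independent of our predictions, and replacing it by $b_k$ hardly changes the expected label.

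A separate bound of $I$ on the entropy of each round would be useless, since there are $n$ rounds. The main observation is that the queries can be chosen as a function of $a_1,\dots,a_{k-1}$ alone. Given $a$, all rounds then query one fixed set of points, so they share a single entropy budget $I$. A typical coordinate of $u$ loses only $I/n$ of its entropy, and a transportation inequality shows that it remains correlated with its quantile.

\paragraph{Saving a logarithm.}
For the upper bound at constant margin, round points and weight vectors to a net of size $e^{O(n)}$. Compare $\ip wx$ with a threshold inside the margin. The threshold is a periodic function of $\ip{\phi_x}{\psi_w}$, where $\phi_x$ and $\psi_w$ are independent random vectors of dimension $d=\Theta(n/\log n)$.

On $100d$ given points, $o(d)$ bits describe most of the values $\ip wx$ to accuracy $n^{-\Omega(1)}$. Finer information about $w$ matters only at points that nearly tie with their thresholds. Having $d$ near-ties has probability $n^{-\Omega(d)}$, which is small enough for a union bound over the net. Apart from a few exceptions, the labels are therefore determined by a hyperplane arrangement in dimension $d$.

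\paragraph{Origins of the ingredients.}
The coordinatewise quantile map is Rosenblatt's transformation \cite{Ros52}, and controlling such a coupling by entropy is the method of Marton \cite{Mar86} and Talagrand \cite{Tal96}. Our greedy queries follow the entropy argument familiar from correlation rounding \cite{RT12}. Randomizing a threshold is a form of dithering \cite{Sch64}. The multiclass construction uses random subspace-evasive sets \cite{PR04}.

\subsection{Connections to other recent results}

Building on the Sauer lemma of Hanneke, Meng, Moran and Shaeiri \cite{HMMS26}, Pabbaraju \cite{Pab26a} removed the polynomial gap in the bounds of \cite{CEH25}. Zou \cite{Zou26} determined the agnostic sample complexity of binary partial classes. These works concern how many examples are needed to learn a given class. Our result concerns the cost of replacing a partial class by a total one.

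With unboundedly many labels there is no such cost: give each hypothesis a private label and use it wherever the hypothesis is undefined \cite{DSBS15,Pab24}. For margin classifiers this gives DS dimension at most $1/\gamma^2$. Restricting that class to the list $\{-1,+1\}$, as in the last stage of \cite{CEH25}, returns $\cM_{n,\gamma}$. At constant margin, Theorem~\ref{thm:informal} shows that bounded DS dimension requires $2^{\Omega(n)}$ labels. Moreover, the graph dimension, which governs uniform convergence, is $\Omega(n/\log n)$ for any number of labels.

The impossibility results of \cite{AHHM21,CHHH23}, and the related bounds in \cite{Pab26b}, rest on classes that need very many hypotheses on a finite domain. Another possible obstruction is that total VC classes have sample compression schemes of bounded size, now known to be nearly quadratic in the dimension \cite{CGJ26}. Because of the Perceptron algorithm, neither obstruction applies to margin classifiers.

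Finally, our theorem transfers to the Gap Hamming problem. It was shown in \cite{BHH25} that no total extension of this problem has constant randomized communication cost. We obtain that every total extension has VC dimension $\Omega(n/\log n)$, and hence one-way cost $\Omega(n/\log n)$.

\subsection{Organization}
Section~\ref{sec:prelim} gives the definitions and the standard results we use. Section~\ref{sec:main} states the formal theorem. Sections~\ref{sec:test}--\ref{sec:margin} solve the three subproblems, Section~\ref{sec:lower} derives the lower bounds, and Section~\ref{sec:upper} proves the binary upper bound. Appendix~\ref{app:multi} proves the multiclass upper bound, Appendix~\ref{app:ghd} treats Gap Hamming, and Appendix~\ref{app:tech} contains Gaussian estimates.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms are natural, and $H(\cdot)$ is Shannon entropy in nats. We write $B^n$ for the Euclidean unit ball and put $\cos(x,u)=\ip xu/(\|x\|\|u\|)$. The standard normal law is $\cN$ and its distribution function is $\Phi$. The fractional part of $z$ is $\fr(z)\in[0,1)$. For a sequence $v$ we write $v_{<k}=(v_1,\dots,v_{k-1})$, and similarly $v_{\le k}$, $v_{>k}$ and $v_{\ge k}$. Throughout, $n$ is larger than an absolute constant.

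\subsection{Margin classifiers and disambiguations}

For a unit vector $w\in\R^n$ and a point $x\in B^n$, let
\[
m_w(x)=\begin{cases}\sign\ip wx&\text{if }|\ip wx|\ge\gamma,\\
\text{undefined}&\text{otherwise.}\end{cases}
\]
The class $\cM_{n,\gamma}$ consists of all these partial functions.

\begin{definition}[Disambiguation]
Let $\Y\supseteq\{-1,+1\}$. A class $\cH\subseteq\Y^{B^n}$ is a \textbf{disambiguation} of $\cM_{n,\gamma}$ if, for every unit vector $w$ and every finite set on which $m_w$ is defined, some $h\in\cH$ agrees with $m_w$ on that set. It has $|\Y|$ labels, and it is \textbf{binary} if $\Y=\{-1,+1\}$.
\end{definition}

Our lower bounds hold under this definition, with no measurability assumption. Our constructions have the stronger property that a single $h$ agrees with $m_w$ wherever $m_w$ is defined. The lower bounds also apply to any larger partial class, such as affine classifiers with margin. A disambiguation for one margin is a disambiguation for every larger margin.

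\subsection{Dimensions of hypothesis classes}

For $\cH\subseteq\Y^\X$, the \emph{growth function} $\Pi_\cH(m)$ is the largest number of patterns $(h(x_1),\dots,h(x_m))$, $h\in\cH$, on $m$ points. For a binary class, $\VC(\cH)$ is the largest $m$ with $\Pi_\cH(m)=2^m$. Each of the following dimensions is the largest $m$ for which some $x_1,\dots,x_m$ have the stated property.
\begin{itemize}[itemsep=1pt]
\item $\Nat(\cH)$: the patterns contain a product of $m$ two-element sets.
\item $\DS(\cH)$: the patterns contain a \emph{pseudo-cube}. This is a finite nonempty set $V$ such that for all $v\in V$ and $i\le m$, some $v'\in V$ differs from $v$ exactly in coordinate $i$. We call $v'$ an $i$-neighbor of $v$.
\item $\Gr(\cH)$: for some labels $y_1,\dots,y_m$, the sets $\{i:h(x_i)=y_i\}$ range over all subsets of $\{1,\dots,m\}$.
\end{itemize}
We always have $\Nat\le\DS$, and for binary classes all four dimensions coincide.

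\subsection{Standard results}

\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item\label{f:sauer} A binary class of VC dimension at most $d$ has $\Pi(m)\le\sum_{j\le d}\binom mj\le(m+1)^d$. The sum is at most $(em/d)^d$ when $m\ge d\ge1$. A class with $K$ labels and Natarajan dimension $d$ has $\Pi(m)\le(mK^2)^d$. See \cite{Nat89,SB14}.
\item\label{f:arr} The points of $\R^d$ realize at most $(em/d)^d$ truth patterns on $m\ge d$ affine inequalities. This follows from \ref{f:sauer}, since $d+1$ such inequalities cannot have all truth patterns.
\item\label{f:net} For $0<\varepsilon\le1$, the ball $B^n$ contains an $\varepsilon$-net of size at most $(3/\varepsilon)^n$.
\item\label{f:margin} If all sign patterns on $m$ points of $B^n$ are realized with margin $\gamma$ by vectors in $B^n$, then $m\le1/\gamma^2$ \cite{Nov62}.
\item\label{f:oig} A set $V\subseteq\{-1,+1\}^m$ of VC dimension $d$ contains at most $d|V|$ unordered pairs at Hamming distance one \cite{HLW94}.
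\item\label{f:tal} If a real random variable $U$ has law $\nu$ and continuous distribution function $F$, and $G=\Phi^{-1}(F(U))$, then $G\sim\cN$ and $\E(U-G)^2\le2\KL(\nu\|\cN)$. This is Talagrand's inequality in dimension one \cite{Tal96}.
\end{enumerate}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ such that the following holds for $n\ge n_0$.
\begin{enumerate}[label=(\alph*)]
\item Let $0<\gamma\le1-n^{-1/3}$ and
\[
D=\min\left\{n,\ \frac{n\log(1/\gamma)}{\log n}\right\}.
\]
Every disambiguation $\cH$ of $\cM_{n,\gamma}$, over any label set, has $\Gr(\cH)\ge cD$. In particular, every binary disambiguation has $\VC(\cH)\ge cD$. Some binary disambiguation has $\VC(\cH)\le CD$.
\item Let $n^{-1/2}\le\gamma\le1/2$, let $K\ge2$ be an integer, and let
\[
D_K=\frac1{\gamma^2}+\frac{n\log(1/\gamma)}{\log(nK)}.
\]
Every disambiguation $\cH$ with at most $K$ labels has $\Nat(\cH)\ge cD_K$. Some disambiguation with at most $K$ labels has $\DS(\cH)\le CD_K$.
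\end{enumerate}
\end{theorem}

The lower bounds rest on the following statement about the growth function.

\begin{theorem}\label{thm:growth}
For all sufficiently large $n$ and all $n^{-1/3}\le\gamma\le1-n^{-1/3}$, every binary disambiguation $\cH$ of $\cM_{n,\gamma}$ satisfies $\Pi_\cH(n^5)>\gamma^{-n/20}$.
\end{theorem}

\subsection{Constructing a test point}\label{sec:test}

Put $L=2n^2$ and $t=n^4$. Split $\R$ into $L$ intervals of equal Gaussian measure, and let $q$ map each interval to its conditional mean under $\cN$. The range $A$ of $q$ has $L$ elements, satisfies $A=-A$, and does not contain $0$. If $G\sim\cN$, then $q(G)$ is uniform on $A$, and Lemma~\ref{lem:quant} gives
\begin{equation}\label{eq:quant}
\E(G-q(G))^2\le1/n,\qquad \E q(G)^2\le1,\qquad \E q(G)^4\le3.
\end{equation}

Sections~\ref{sec:test}--\ref{sec:margin} make no assumption about margins. They apply to any Borel map $u\mapsto f_u$ from $\R^n$ to the finite set of functions $A^n\to\{-1,+1\}$. Let $I\ge0$ be such that the family $\{f_u\}$ has at most $e^I$ patterns on any $nt$ points.

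Let $u$ be a standard Gaussian vector. Every random variable in the following construction is a Borel function of $u$.

\begin{panel}{Construction of the test point}
For $k=1,\dots,n$, suppose that $a_{<k}$ and $Z_{<k}$ have been defined.
\begin{enumerate}[itemsep=2pt,leftmargin=*]
\item For each value $\alpha$ of $a_{<k}$, choose $x_{k,1}(\alpha),\dots,x_{k,t}(\alpha)\in A^n$ in order. The point $x_{k,j}(\alpha)$ maximizes
\[
H\big(f_u(x)\ \big|\ Z_{<k},\ f_u(x_{k,1}(\alpha)),\dots,f_u(x_{k,j-1}(\alpha)),\ a_{<k}=\alpha\big)
\]
over $x\in A^n$.
\item Let $Z_k=\big(f_u(x_{k,j}(a_{<k}))\big)_{j\le t}$ and $\cG_k=\sigma(u_{<k},Z_{\le k})$.
\item Let $\nu_k$ be the conditional law of $u_k$ given $\cG_k$, with distribution function $F_k$. Put $g_k=\Phi^{-1}(F_k(u_k))$ and $a_k=q(g_k)$.
\end{enumerate}
\end{panel}

In step 1 only $a_{<k}$ is fixed to a value. The entropy is averaged over the other conditioning variables. Thus the chosen points depend on $a_{<k}$ and not on the observed labels.

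The variable $Z_{\le k}$ takes finitely many values. Given $u_{<k}$ and $Z_{\le k}=z$, the law $\nu_k$ therefore has a density at $y$ proportional to
\[
e^{-y^2/2}\,\P(Z_{\le k}=z\mid u_{<k},u_k=y).
\]
In particular, almost surely $F_k$ is continuous and $\nu_k$ has bounded density with respect to $\cN$. Set $\cG_{n+1}=\sigma(u)$, and define
\[
\eta_k=H(Z_k\mid a_{<k},Z_{<k}).
\]

\begin{lemma}\label{lem:budget}
The vector $g$ is standard Gaussian, and $g_{\ge k}$ is independent of $\cG_k$. Moreover, $\sum_{k=1}^n\eta_k\le I$.
\end{lemma}

\begin{proof}
Given $\cG_k$, the variable $g_k$ has law $\cN$. It is also $\cG_{k+1}$-measurable, and the $\sigma$-fields increase with $k$. This proves the first two claims.

The pair $(a_{<k},Z_{\le k})$ is $\cG_k$-measurable, so it is independent of $a_{\ge k}$. Hence $\eta_k=H(Z_k\mid a,Z_{<k})$, and the chain rule gives
\[
\sum_{k=1}^n\eta_k=H(Z_1,\dots,Z_n\mid a).
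\]
Once $a$ is fixed, all $nt$ query points are fixed. The labels then have at most $e^I$ possible values.
\end{proof}

\subsection{Hiding the correlation from the classifier}\label{sec:hide}

\begin{lemma}\label{lem:hide}
Let $b$ be uniform on $A^n$ and independent of $u$. Then
\[
\big|\E f_u(a)-\E f_u(b)\big|\le\frac{4LI}{t}.
\]
\end{lemma}

\begin{proof}
Fix $k$ and write $\eta_k(\alpha)=H(Z_k\mid Z_{<k},a_{<k}=\alpha)$. By the chain rule, this is the sum of the $t$ maxima in step 1. For any $x\in A^n$, each of these maxima is at least $H(f_u(x)\mid Z_{\le k},a_{<k}=\alpha)$, because conditioning does not increase entropy. Therefore
\[
H\big(f_u(x)\mid Z_{\le k},a_{<k}=\alpha\big)\le\eta_k(\alpha)/t.
\]
Let $\hat f_k(x)$ be the most likely value of $f_u(x)$ given $(a_{<k},Z_{\le k})$, with ties broken towards $+1$. The random function $\hat f_k$ is $\cG_k$-measurable. A bit with probabilities $p$ and $1-p$ has entropy at least $\min\{p,1-p\}$. So for all $x$ and $\alpha$,
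\begin{equation}\label{eq:predict}
\P\big(f_u(x)\ne\hat f_k(x)\mid a_{<k}=\alpha\big)\le\eta_k(\alpha)/t.
\end{equation}

Consider the hybrid points $y^{(k)}=(a_{\le k},b_{>k})$, so that $y^{(0)}=b$ and $y^{(n)}=a$. Both $y^{(k-1)}$ and $y^{(k)}$ belong to
\[
\ell_k=\{(a_{<k},v,b_{>k}):v\in A\}.
\]
Given $a_{<k}$ and $b_{>k}$, this is a fixed set of $L$ points. Since $b$ is independent of $u$, inequality \eqref{eq:predict} and a union bound give
\begin{equation}\label{eq:line}
\P\big(f_u\ne\hat f_k\text{ somewhere on }\ell_k\big)\le L\eta_k/t.
\end{equation}
Each of $a_k$ and $b_k$ is uniform on $A$ and independent of $(\hat f_k,a_{<k},b_{>k})$. For $a_k$ this follows from Lemma~\ref{lem:budget}. Hence
\[
\E\hat f_k(y^{(k)})=\E\hat f_k(y^{(k-1)}).
\]
By \eqref{eq:line}, replacing $\hat f_k$ with $f_u$ changes each side by at most $2L\eta_k/t$. Thus
\[
\big|\E f_u(y^{(k)})-\E f_u(y^{(k-1)})\big|\le4L\eta_k/t.
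\]
Sum over $k$ and apply Lemma~\ref{lem:budget}.
\end{proof}

\subsection{Obtaining a large margin}\label{sec:margin}

Define the $\cG_k$-measurable variables
\[
\delta_k=\KL(\nu_k\|\cN),\qquad s_k=\E[u_k^2\mid\cG_k],\qquad c_k=\E[g_ku_k\mid\cG_k].
\]

\begin{lemma}\label{lem:kl}
We have $\E\sum_{k=1}^n\delta_k\le I$.
\end{lemma}

\begin{proof}
Since $u_k\sim\cN$, the quantity $\E\delta_k$ is the mutual information between $u_k$ and $(u_{<k},Z_{\le k})$. As $u_k$ is independent of $u_{<k}$,
\[
\E\delta_k=H(Z_{\le k}\mid u_{<k})-H(Z_{\le k}\mid u_{\le k}).
\]
Sum this identity, pair each negative term with the next positive term, and use $H(Z_{\le n}\mid u)=0$. We obtain
\[
\E\sum_k\delta_k
=\sum_k\big(H(Z_{\le k}\mid u_{<k})-H(Z_{<k}\mid u_{<k})\big)
=\sum_kH(Z_k\mid u_{<k},Z_{<k}).
\]
The vector $a_{<k}$ is a function of $(u_{<k},Z_{<k})$, so the $k$th term is at most $\eta_k$. Lemma~\ref{lem:budget} finishes the proof.
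\end{proof}

\begin{lemma}\label{lem:margin}
Let $\xi=n^{-2/5}$ and suppose that $e^{-10I/n}\ge4\xi$. With probability at least $0.8$,
\[
\cos(a,u)\ge e^{-10I/n}-4\xi.
\]
\end{lemma}

\begin{proof}
Condition on $\cG_k$ and fix $\lambda>0$. By a change of variables, the law of $\lambda u_k$ has relative entropy
\[
\delta_k-\log\lambda+\tfrac12(\lambda^2-1)s_k
\]
with respect to $\cN$. Scaling $u_k$ does not change its quantile. Applying \ref{f:tal} to $\lambda u_k$ therefore gives
\[
\lambda^2s_k-2\lambda c_k+1\le2\delta_k-2\log\lambda+(\lambda^2-1)s_k,
\]
or equivalently
\[
\lambda c_k\ge1+\log\lambda-\delta_k-\tfrac12(1-s_k).
\]
Almost surely this holds for all $k$ and all $\lambda>0$. Put $\Delta=\sum_k\delta_k+\frac12\sum_k(1-s_k)$. Summing over $k$ and choosing $\lambda=e^{\Delta/n}$ yields
\begin{equation}\label{eq:corr}
\sum_kc_k\ge ne^{-\Delta/n}.
\end{equation}

We next bound the fluctuations. The sequences $g_ku_k-c_k$ and $u_k^2-s_k$ are martingale differences. Their second moments are at most $3$, because $g_k$ and $u_k$ are standard Gaussians. Also $\operatorname{Var}\|u\|^2=2n$. By \eqref{eq:quant} and the independence of the $a_k$, we have $\E\|a\|^2\le n$ and $\operatorname{Var}\|a\|^2\le3n$. By \eqref{eq:quant} and the Cauchy--Schwarz inequality, $\E|\ip{a-g}{u}|\le\sqrt n$.

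Since $n\xi=n^{3/5}$, the inequalities of Markov and Chebyshev show that, with probability $1-O(n^{-1/10})$, all five quantities
\[
\Big|\ip gu-\sum_kc_k\Big|,\quad
\Big|\sum_k(1-s_k)\Big|,\quad
|\ip{a-g}u|,\quad
\|u\|^2-n,\quad
\|a\|^2-n
\]
are at most $n\xi$. The $\delta_k$ are nonnegative, so Lemma~\ref{lem:kl} gives $\sum_k\delta_k\le10I$ with probability at least $0.9$.

For large $n$ these events hold together with probability at least $0.8$. When they do, \eqref{eq:corr} implies
\[
\frac{\ip au}{n}\ge e^{-10I/n-\xi}-2\xi\ge e^{-10I/n}-3\xi.
\]
The last expression lies in $[0,1]$, and $\|a\|\|u\|\le n(1+\xi)$. Normalizing loses at most a further $\xi$.
\end{proof}

\subsection{Proof of the lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Put $I=\frac n{20}\log(1/\gamma)$ and suppose that $\Pi_\cH(n^5)\le e^I$.

For $u\ne0$, restrict $m_{u/\|u\|}$ to the finite set $\{x/\|x\|:x\in A^n\}$. This partial labeling is a Borel function of $u$ with finitely many values. For each value choose one $h\in\cH$ that extends it, and define $f_u(x)=h(x/\|x\|)$. Let $f_0$ be any one of these functions. The map $u\mapsto f_u$ is Borel, its range has at most $e^I$ patterns on any $nt=n^5$ points, and
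\begin{equation}\label{eq:promise}
f_u(x)=\sign\ip ux\qquad\text{whenever }|\cos(x,u)|\ge\gamma.
\end{equation}
Replacing $f_u(x)$ by $-f_u(-x)$ preserves these properties and negates $\E f_u(b)$. We may thus assume $\E f_u(b)\le0$.

Construct $a$ as in Section~\ref{sec:test}. We have $e^{-10I/n}=\sqrt\gamma$. In the given range of $\gamma$, for large $n$,
\[
\sqrt\gamma-\gamma\ge\tfrac12\sqrt\gamma\,(1-\gamma)\ge\tfrac14n^{-1/3}\ge4\xi.
\]
Lemma~\ref{lem:margin} and \eqref{eq:promise} give $\P(f_u(a)=+1)\ge0.8$, and hence $\E f_u(a)\ge0.6$. On the other hand $I\le n\log n$, so Lemma~\ref{lem:hide} gives $\E f_u(a)\le8(\log n)/n$. This is a contradiction for large $n$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Given a disambiguation $\cH$, form $\cH_+$ by replacing every label other than $+1$ with $-1$. This is a binary disambiguation, with $\VC(\cH_+)\le\Gr(\cH)$ and $\Pi_{\cH_+}\le\Pi_\cH$. Apply Theorem~\ref{thm:growth} at the margin $\gamma'=\max\{\gamma,n^{-1/3}\}$. By \ref{f:sauer},
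\[
\Gr(\cH)\ge\frac{n\log(1/\gamma')}{20\log(n^5+1)}\ge\frac{n\log(1/\gamma')}{120\log n}\ge\frac D{360}.
\]
This proves the lower bound in (a).

For (b), we have $\log(1/\gamma')\ge\frac23\log(1/\gamma)$ because $\gamma\ge n^{-1/2}$. The multiclass bound in \ref{f:sauer} gives
\[
\Nat(\cH)\ge\frac{n\log(1/\gamma')}{20\log(n^5K^2)}\ge\frac{n\log(1/\gamma)}{150\log(nK)}.
\]
Also let $j=\lfloor1/\gamma^2\rfloor\le n$. The unit vectors with entries $\pm j^{-1/2}$ in the first $j$ coordinates shatter the first $j$ basis vectors with margin $\gamma$. Hence $\Nat(\cH)\ge j$, and the two bounds together give (b).
\end{proof}

\subsection{Construction and proof of the binary upper bound}\label{sec:upper}

Fix a $(\gamma/8)$-net $N\subseteq B^n$ with $|N|\le M:=(24/\gamma)^n$, and let $\hat x$ denote a nearest net point to $x$. For all $w,x\in B^n$,
\begin{equation}\label{eq:round}
|\ip wx-\ip{\hat w}{\hat x}|\le\gamma/4.
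\end{equation}

\begin{proposition}\label{prop:upper}
For sufficiently large $n$ and $n^{-1/8}\le\gamma<1$, the class $\cM_{n,\gamma}$ has a binary disambiguation of VC dimension less than $200s$, where $s=\lceil50\log M/\log n\rceil$.
\end{proposition}

\begin{proof}
Set
\[
d=2s,\qquad k=100d,\qquad \Lambda=n^{1/50},\qquad
\tau=\frac1{32\Lambda^2},\qquad \beta=20n^{-1/8}.
\]
Then $\Lambda^s\ge M$. Let $\mu$ be the standard Gaussian law on $\R^d$ conditioned on having squared norm at most $2d$. By Markov's inequality, this conditioning at most doubles the probability of any event. For $x,w\in N$, draw independent vectors $\zeta_x,\psi_w\sim\mu$. Put $\phi_x=\zeta_x/\sqrt{2d}$, so that $\|\phi_x\|\le1$.

Write $\theta(w,x)=\ip wx/\gamma+1/2$. For $w,x\in N$ define
\[
h_w(x)=+1\quad\Longleftrightarrow\quad\fr\big(\ip{\phi_x}{\psi_w}\big)\le\theta(w,x),
\]
and extend $h_w$ to the ball by $h_w(x)=h_w(\hat x)$. By \eqref{eq:round}, $\ip wx\ge\gamma$ implies $\theta(\hat w,\hat x)>1$, and $\ip wx\le-\gamma$ implies $\theta(\hat w,\hat x)<0$. So $h_{\hat w}$ extends $m_w$ for every choice of the random vectors. It remains to choose them so that no $k$ net points are shattered.

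\medskip\noindent\emph{Step 1: Choosing the vectors $\phi_x$.}
Call a sequence of net points \emph{separated} if each of its vectors $\phi_x$ has distance at least $\tau$ from the linear span of the preceding ones. We claim that, with positive probability, every set of $d$ net points contains a separated sequence of length $s$.

If a set fails, take a maximal separated sequence in it. This gives fewer than $s$ vectors whose span is within distance $\tau$ of $s$ further vectors. There are at most $M^{2s}$ choices for the indices of these two collections. Condition on the first collection. Its orthogonal complement has dimension at least $s$, and $\tau\sqrt{2d}=2\tau\sqrt s$. By Lemma~\ref{lem:gauss}(i), each further vector is that close with probability at most
\[
2(4\tau)^s=2\cdot8^{-s}\Lambda^{-2s}\le\tfrac14M^{-2}.
\]
These $s$ events are conditionally independent. The failure probability is therefore at most $4^{-s}$. Fix vectors $\phi_x$ with the claimed property.

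\medskip\noindent\emph{Step 2: Choosing the vectors $\psi_w$.}
Call $(w,x)$ a \emph{near-tie} if $\ip{\phi_x}{\psi_w}-\theta(w,x)$ is within $\beta$ of an integer. For a set $Y$ of $k$ net points, call $w$ \emph{bad for $Y$} if it has near-ties with at least $d$ points of $Y$.

Let $x_1,\dots,x_s$ be separated and let $\psi$ be standard Gaussian. Given the preceding inner products, $\ip{\phi_{x_j}}\psi$ is Gaussian with standard deviation at least $\tau$. Lemma~\ref{lem:gauss}(ii) bounds the conditional probability of a near-tie by $2\beta/\tau$. By Step 1, a bad $w$ has near-ties on some $s$-subset of $Y$ that admits a separated ordering. Hence
\[
\P(w\text{ is bad for }Y)
\le2\binom ks\Big(\frac{2\beta}\tau\Big)^s
\le\Big(\frac{800e\beta}\tau\Big)^s
\le\Lambda^{-3s}\le M^{-3}.
\]
The third inequality holds for large $n$, since $\beta/\tau=640n^{-0.085}$ and $\Lambda^{-3}=n^{-0.06}$.

For fixed $Y$ these events are independent over $w$. The probability that some $Y$ has at least $k$ bad vectors is thus at most $M^k\cdot M^k\cdot M^{-3k}<1$. Fix the $\psi_w$ so that every $Y$ has fewer than $k$ bad vectors.

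\medskip\noindent\emph{Step 3: Approximating $w$ and $\psi_w$ on a given set.}
Fix a set $Y=\{x_1,\dots,x_k\}$ of net points, and let $p=\lceil\sqrt n\rceil$. The matrix $\sum_ix_ix_i^{\top}$ has trace at most $k$, so its eigenvalues after the largest $p$ are at most $k/p$. Let $P$ be the orthogonal projection onto the span of $p$ leading eigenvectors. Let $T$ be a $p^{-1/2}$-net of the unit ball of that span, with
\[
|T|\le(3\sqrt p)^p\le2^d.
\]
The last inequality holds for large $n$ because $d\ge n/\log n$.

Given $w\in N$, choose $w'\in T$ with $\|Pw-w'\|\le p^{-1/2}$. Each of $w-Pw$ and $Pw-w'$ has squared inner products with the $x_i$ summing to at most $k/p$. Thus $\sum_i\ip{w-w'}{x_i}^2\le4k/p$. For all but $k/100=d$ indices $i$, we therefore have
\begin{equation}\label{eq:wapprox}
|\theta(w,x_i)-\theta(w',x_i)|\le\frac{20}{\gamma\sqrt p}\le\beta.
\end{equation}

Next, round the coordinates of $\psi_w$ independently to adjacent integers, preserving their means. The result $\psi'$ satisfies $\E\ip{\phi_{x_i}}{\psi_w-\psi'}^2\le1/4$ for each $i$. Choose an outcome for which these squares sum to at most $k/4$. For all but $d$ indices $i$,
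\begin{equation}\label{eq:psiapprox}
|\ip{\phi_{x_i}}{\psi_w-\psi'}|\le5.
\end{equation}
Also $\|\psi'\|_1\le\sqrt d\,\|\psi_w\|+d\le3d$. There are at most $2^d\binom{4d}d\le2^{5d}$ such integer vectors.

\medskip\noindent\emph{Step 4: Counting patterns.}
Fix $w'$ and $\psi'$, and let $J_i$ be the closed interval of radius $5$ about $\ip{\phi_{x_i}}{\psi'}$. For $\psi\in\R^d$, let $z_i(\psi)$ be the point of $J_i$ nearest to $\ip{\phi_{x_i}}\psi$. Define $\sigma(\psi)\in\{-1,+1\}^k$ by
\[
\sigma_i(\psi)=+1\quad\Longleftrightarrow\quad\fr(z_i(\psi))\le\theta(w',x_i).
\]
As a function of $\ip{\phi_{x_i}}\psi$, this label can change only at points of $J_i$ that lie in $\Z$ or in $\Z+\theta(w',x_i)$. There are at most $22$ such points, so the label is determined by $44$ affine inequalities in $\psi$. By \ref{f:arr}, $\sigma$ takes at most $(44ek/d)^d\le2^{14d}$ values.

Suppose that \eqref{eq:wapprox} and \eqref{eq:psiapprox} hold at $i$ but $h_w(x_i)\ne\sigma_i(\psi_w)$. Then $\fr(\ip{\phi_{x_i}}{\psi_w})$ lies between $\theta(w,x_i)$ and $\theta(w',x_i)$, so $(w,x_i)$ is a near-tie. Hence, if $w$ is not bad for $Y$, its pattern is within Hamming distance $3d$ of $\sigma(\psi_w)$. A Hamming ball of this radius has at most $(100e/3)^{3d}\le2^{20d}$ elements. The number of patterns on $Y$ is therefore at most
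\[
k+2^d\cdot2^{5d}\cdot2^{14d}\cdot2^{20d}=k+2^{40d}<2^k.
\]
So $Y$ is not shattered.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(a)]
If $\gamma<n^{-1/8}$, then $D\ge n/8$, and we use homogeneous halfspaces. If $n^{-1/8}\le\gamma\le15/16$, we use Proposition~\ref{prop:upper}, noting that $\log(24/\gamma)=O(\log(1/\gamma))$.

Suppose that $15/16<\gamma\le1-n^{-1/3}$. Split the coordinates into $r=\lfloor1/(8(1-\gamma))\rfloor$ blocks of size at most $n'=\lceil n/r\rceil$. Then
\[
n^{2/3}\le n'\le32n(1-\gamma).
\]
Every unit vector $w$ has a block $S$ with $\|w_S\|^2\ge1/r$. If $x\in B^n$ and $\ip wx\ge\gamma$, then
\[
\|x_S-w_S\|^2\le2(1-\gamma)\le\frac1{4r}\le\frac{\|w_S\|^2}4,
\]
and so $\cos(x_S,w_S)\ge1/2$. If $\ip wx\le-\gamma$, the same applies to $-x$.

Let $\cH'$ be the disambiguation of $\cM_{n',1/2}$ from Proposition~\ref{prop:upper}. Take all functions $x\mapsto h(x_S/\|x_S\|)$, where $h\in\cH'$ and $S$ is a block. Here short blocks are padded with zeros, and $0/0=0$. This class is a disambiguation of $\cM_{n,\gamma}$ with growth function at most $r\,\Pi_{\cH'}$. By \ref{f:sauer}, its VC dimension is
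\[
O\Big(\frac{n'}{\log n'}+\log r\Big)=O\Big(\frac{n(1-\gamma)}{\log n}\Big)=O(D).\qedhere
\]
\end{proof}

\appendix

\section{Upper bound with many labels}\label{app:multi}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
If $K\le n$, then $\log(nK)\le2\log n$ and part (a) suffices. Otherwise choose a prime $p$ with $K/4\le p\le K-2$, so that $\log p=\Omega(\log(nK))$. Let $N$ and $M$ be as in Section~\ref{sec:upper}, and put $s=\lceil\log M/\log p\rceil$. Then $|N|\le p^s$.

There is a map $\phi:N\to\F_p^{4s}$ with the following property:
\begin{equation}\label{eq:evasive}
\text{every affine subspace of dimension at most $2s$ has fewer than $13s$ preimages.}
\end{equation}
Indeed, there are at most $p^{4s(2s+1)}\le p^{12s^2}$ affine subspaces of dimension $2s$. Under a uniformly random map, a given one has at least $13s$ preimages with probability at most $(|N|p^{-2s})^{13s}\le p^{-13s^2}$. A union bound proves existence.

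Take the label set to be the disjoint union of $\{-1,+1\}$ and $\F_p$. For $w,x\in N$ let
\[
h_w(x)=\begin{cases}\sign\ip wx&\text{if }|\ip wx|\ge\gamma/2,\\
\phi(w)\cdot\phi(x)\in\F_p&\text{otherwise,}\end{cases}
\]
and extend $h_w$ to the ball by rounding. By \eqref{eq:round}, this is a disambiguation. Let $V$ be a pseudo-cube of its patterns on $x_1,\dots,x_k$. Two points with the same rounding always have equal labels, so we may assume that the $x_i$ are distinct net points.

We first show that each $v\in V$ has fewer than $17s$ coordinates in $\F_p$. Suppose that the set $S$ of these coordinates has size at least $17s$, and let $h_w$ realize $v$. By \eqref{eq:evasive}, the span $W$ of $\{\phi(x_i):i\in S\}$ has dimension greater than $2s$. Let $S_0\subseteq S$ index a basis of $W$, so that $|S_0|\le4s$. For each $i\in S\setminus S_0$, let $h_{w_i}$ realize an $i$-neighbor of $v$. These vectors $w_i$ are distinct, and there are at least $13s$ of them. Each $h_{w_i}$ agrees with $v$ on $S_0$, so $\phi(w_i)\in\phi(w)+W^\perp$. This affine subspace has dimension less than $2s$, contradicting \eqref{eq:evasive}.

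Now divide the $k|V|$ pairs $(v,i)$ into three types.
\begin{enumerate}[itemsep=2pt]
\item The label $v_i$ lies in $\F_p$. There are at most $17s|V|$ such pairs.
\item The label $v_i$ is a sign, and some $i$-neighbor $v'\in V$ has $v'_i\in\F_p$. Charge $(v,i)$ to $(v',i)$. Each pair of the first type is charged at most twice, so there are at most $34s|V|$ pairs of this type.
\item Neither of the above holds. Then $v$ has an $i$-neighbor with the opposite sign. Group the members of $V$ by the positions and values of their labels in $\F_p$. Such neighbors belong to the same group. On its remaining coordinates, each group is a binary class of VC dimension at most $4/\gamma^2$, by \ref{f:margin}. By \ref{f:oig}, there are at most $8|V|/\gamma^2$ pairs of this type.
\end{enumerate}
It follows that $k\le51s+8/\gamma^2=O(D_K)$.
\end{proof}

\section{Total extensions of Gap Hamming}\label{app:ghd}

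\begin{corollary}
Fix $\gamma\in(0,1)$. Consider total functions $F:\{-1,+1\}^n\times\{-1,+1\}^n\to\{-1,+1\}$ with $F(y,z)=\sign\ip yz$ whenever $|\ip yz|\ge\gamma n$. The smallest possible VC dimension of the class $\{F(y,\cdot)\}_y$ is $\Theta_\gamma(n/\log n)$.
\end{corollary}

\begin{proof}
For the upper bound, restrict the construction of Theorem~\ref{thm:main}(a) to the cube scaled by $n^{-1/2}$.

For the lower bound, put $\varepsilon=(1-\gamma)/4$ and $n'=\lfloor c\varepsilon^2n\rfloor$, where $c>0$ is a small absolute constant. A random hyperplane through the origin separates two unit vectors of $\R^{n'}$ with probability equal to their angle divided by $\pi$. These separation events form a class of VC dimension $O(n')$. By uniform convergence for VC classes \cite{SB14}, there are $n$ hyperplanes on which all the separation frequencies are within $\varepsilon$ of their probabilities.

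Let $\iota(x)\in\{-1,+1\}^n$ record the sides of these hyperplanes on which $x$ lies. Let $w$ be a unit vector and $x\in B^{n'}$. If $\ip wx\ge\cos(\pi\varepsilon)$, then $\ip{\iota(w)}{\iota(x)}\ge(1-4\varepsilon)n=\gamma n$. The symmetric statement holds for negative inner products. Hence the functions $x\mapsto F(\iota(w),\iota(x))$ disambiguate $\cM_{n',\cos(\pi\varepsilon)}$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

One-way randomized communication complexity is at least a constant multiple of the VC dimension \cite{KNR99}. Every such total function therefore needs $\Omega_\gamma(n/\log n)$ bits in the one-way model. The partial problem needs only $O(1/\gamma^2)$ bits with public randomness, by sampling coordinates.

\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:quant}
For $L=2n^2$ and sufficiently large $n$, the map $q$ satisfies \eqref{eq:quant}.
\end{lemma}

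\begin{proof}
The variable $q(G)$ is a conditional expectation of $G$, so Jensen's inequality gives the two moment bounds. Let $z=\Phi^{-1}(1-1/L)\le\sqrt{2\log L}$. The bounded intervals have total length $2z$, and each has probability $1/L$. Together they contribute at most $4z^2/L$ to $\E(G-q(G))^2$.

Given $G>z$, the density of $G-z$ at $y>0$ is proportional to $e^{-zy}e^{-y^2/2}$. This law is stochastically dominated by that of $|G|$, so its variance is at most one. The two unbounded intervals thus contribute at most $2/L$. The total is at most $(8\log L+2)/L\le1/n$.
\end{proof}

\begin{lemma}\label{lem:gauss}
\begin{enumerate}[label=(\roman*)]
\item If $G$ is standard Gaussian in $\R^s$, then $\P(\|G\|\le\rho\sqrt s)\le(2\rho)^s$ for every $\rho>0$.
\item If a real Gaussian variable has standard deviation at least $\tau$, where $0<\tau\le1/5$, then it lies within $\beta$ of an integer with probability at most $2\beta/\tau$.
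\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the ball has volume at most $(2\pi e)^{s/2}\rho^s$, and the density is at most $(2\pi)^{-s/2}$. The product is $(\sqrt e\,\rho)^s$.

For (ii), let $p$ be the density. It is monotone on each side of its mode, so for every $y$,
\[
\sum_{j\in\Z}p(y+j)\le1+2\max p\le1+\frac{2}{\sqrt{2\pi}\,\tau}\le\frac1\tau.
\]
Integrate over $y\in[-\beta,\beta]$.
\end{proof}

\end{document}
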